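\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\usepackage[T1]{fontenc}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Rw}{\mathscr{R}_{\mathrm{WTP}}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{The Wan--Tuninetti--Piantanida Index Coding Bound: Tightness and Gain over Composite Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper strengthens the index coding theorem of Wan, Tuninetti and Piantanida, who gave an inner bound strictly larger than that of composite coding.
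With no limit on the auxiliary alphabets, the closure of their bound is shown to be the capacity region of every index coding problem.
For multiple unicast problems with $N$ messages and symmetric side information, its largest multiplicative gain over composite coding is shown to be $\Theta(N/\log^2N)$.
The order is the same against enhanced composite coding, three-layer composite coding, and random binning with any fixed number of layers under optimal decoding.
For multicast problems, an explicit family with quasi-polynomially many users has gain $\Omega(N/\log^3N)$ however many layers are used.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In index coding~\cite{BK}, one sender broadcasts $N$ messages to users who each hold some of them and want some others.
The problem is \emph{multiple unicast} if there are $N$ users and user $j$ wants message $j$ only.
Its side information is then \emph{symmetric} if user $j$ holds message $i$ exactly when user $i$ holds message $j$.

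Composite coding~\cite{ABKSW} uses two layers of random binning and is optimal for multiple unicast problems with at most five messages.
It was enhanced by message splitting in~\cite{LSAK} and by a third layer in~\cite{LSK}.
Wan, Tuninetti and Piantanida (WTP)~\cite{WTP} replaced the composite indices by arbitrary functions of independent auxiliary variables.
They showed that the resulting region contains that of composite coding, and that on a six-message problem it raises the symmetric rate from $0.2963$ to $1/3$.
They also recovered the optimal loads of coded caching with uncoded placement~\cite{MAN,YMA}.
They did not determine how far their region is from capacity, or how large its gain can be.

Gaps between other schemes have been studied.
Several graph-theoretic schemes are within a constant factor of fractional clique covering, and can be far worse than linear codes~\cite{SDL}.
Scalar linear codes over different fields can differ in length by a factor $N^{1-o(1)}$~\cite{LS}, and polynomial gaps hold for vector linear codes~\cite{BKL}.
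Random binning behaves like generic linear coding over any large field, so these results already point to a gain of $N^{1-o(1)}$ over composite coding, but they do not give its order.
In the other direction, Chawin and Haviv~\cite{CH} showed from~\cite{Erdos,BH} that, for symmetric side information and equal rates, clique covering loses at most a factor $O(N/\log^2N)$.

\paragraph*{Contributions}
We first prove a converse to the WTP theorem (Theorem~\ref{thm:cap}).
The argument is short, and gives no bound on the auxiliary alphabets.
Our main result (Theorem~\ref{thm:main}) is that, for symmetric side information and fixed $L\ge2$, the largest gain of the WTP region over $L$-layer random binning is $\Theta(N/\log^2N)$.
Thus the order of the guarantee in~\cite{CH} cannot be improved by replacing clique covers with the schemes of~\cite{ABKSW,LSAK,LSK}.
The key step is a new outer bound for layered binning (Theorem~\ref{thm:outer}), which holds for any number of indices, any rates and any decoder.
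Finally, for multicast problems with $2^{O(\log^2N)}$ users, we obtain a gain $\Omega(N/\log^3N)$ that is uniform in $L$ (Theorem~\ref{thm:deep}).

\paragraph*{Paper Outline}
Section~\ref{sec:model} gives the models and the facts about cuts that we use.
Section~\ref{sec:main} proves the results and applies them to caching.
Section~\ref{sec:conc} lists what remains open.

\paragraph*{Notation}
We write $[1:N]=\{1,\dots,N\}$, $U_\Jc=(U_i:i\in\Jc)$ and $R(\Jc)=\sum_{i\in\Jc}R_i$.
Other weights are extended to sets in the same way.
The base of $\log$ is $2$, and $h_b$ is the binary entropy function.

\section{System Models and Related Results}
\label{sec:model}

\subsection{Index Coding Problem}

The messages $M_i$, $i\in[1:N]$, are independent and uniform on $[1:2^{nR_i}]$.
User $j\in[1:K]$ knows $M_{\Ac_j}$ and wants $M_{\Dc_j}$, where $\Dc_j\ne\emptyset$ and $\Dc_j\cap\Ac_j=\emptyset$.
Its interfering messages are indexed by $\Bc_j:=[1:N]\setminus(\Ac_j\cup\Dc_j)$.
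The sender broadcasts $n$ symbols from a finite alphabet $\mathcal X$ without noise, and $c:=\log|\mathcal X|>0$.
The capacity region $\mathscr C$ is the closure of the set of tuples $\mathbf R$ achievable with vanishing error probability.

\begin{thm}[WTP Inner Bound {\cite[Theorem 2]{WTP}}]
\label{thm:wtp}
Let $U_1,\dots,U_N$ be independent with finite alphabets.
Let $X=(X_\Pc:\Pc\subseteq[1:N])$, where $X_\Pc$ is a function of $U_\Pc$.
Suppose that for each user $j$ we have $H(X|U_{\Ac_j})\le c$, and that for some $\Kc_j$ with $\Dc_j\subseteq\Kc_j\subseteq[1:N]\setminus\Ac_j$,
\begin{equation}
R(\Jc)<I\big(U_\Jc;X\,\big|\,U_{(\Ac_j\cup\Kc_j)\setminus\Jc}\big)
\label{eq:wtp}
\end{equation}
for all $\Jc\subseteq\Kc_j$ that meet $\Dc_j$.
Then $\mathbf R\in\mathscr C$.
\end{thm}

We denote by $\Rw$ the closure of the set of these tuples.

\subsection{Layered Composite Coding}

An \emph{$L$-layer binning network} is a finite directed graph.
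Each node $z$ has a level $\ell(z)\in\{0,\dots,L\}$ and a rate $r(z)>0$, and each edge goes to a strictly higher level.
Node $z$ carries $\lfloor nr(z)\rfloor$ bits.
\begin{itemize}
\item The nodes of level $0$ are independent parts of the messages. The parts of $M_i$ form a set $\Sigma_i$ with $r(\Sigma_i)=R_i$.
\item Every other node is a uniformly random function of its parents. These functions are independent and known to all users.
\item A set $O$ of nodes with $r(O)\le c$ is broadcast.
\end{itemize}
The network is \emph{reliable} if, for some decoders, the error probability averaged over the random functions vanishes as $n\to\infty$.
The graph and the rates do not depend on $n$.
Let $\mathscr R_L$ be the closure of the set of rate tuples of reliable $L$-layer networks, and let $\mathscr R_\infty$ be the closure of $\bigcup_L\mathscr R_L$.

Composite coding~\cite{ABKSW} bins each $M_\Pc$ into an index of rate $S_\Pc$, and then bins all the indices into the broadcast.
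Its region therefore lies in $\mathscr R_2$.
So does the enhanced region of~\cite{LSAK}, in which the messages are split first.
The three-layer region of~\cite{LSK} lies in $\mathscr R_3$.
Time sharing corresponds to a disjoint union of networks and adds no layer.

The \emph{gain} on a given problem is
\[
\Gamma_L:=\inf\{\gamma>0:\Rw\subseteq\gamma\,\mathscr R_L\}.
\]

\subsection{Connecting Binning to Cuts}

For $\Bc\subseteq[1:N]$ let $\Sigma_\Bc=\bigcup_{i\in\Bc}\Sigma_i$.
A \emph{$\Bc$-cut} is a set of nodes that meets every directed path from $\Sigma_\Bc$ to $O$.
Endpoints count, and a path may be a single node.
Let $\rho(\Bc)$ be the least rate of a $\Bc$-cut.
For a node set $S$, let $\Lambda(S)$ be the set of children of its nodes, and put
\[
\partial_\Bc S:=\big(\Sigma_\Bc\cup\Lambda(S)\big)\setminus S .
\]
We use three standard facts.
\begin{enumerate}
\item[(a)] A path that starts in $\Sigma_\Bc$ and is not contained in $S$ meets $\partial_\Bc S$. So $\partial_\Bc S$ is a $\Bc$-cut if $S\cap O=\emptyset$.
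\item[(b)] Let $Z$ be a $\Bc$-cut, and let $S$ be the set of nodes reachable from $\Sigma_\Bc$ by paths avoiding $Z$. Then $S$ is disjoint from $O\cup Z$, and $\partial_\Bc S\subseteq Z$.
\item[(c)] For $\Bc\subseteq\Bc'$ and any node weights $w\ge0$,
\begin{multline*}
w\big(\partial_\Bc(S\cap S')\big)+w\big(\partial_{\Bc'}(S\cup S')\big)\\
\le w(\partial_\Bc S)+w(\partial_{\Bc'}S').
\end{multline*}
\end{enumerate}
To see (c), write $w(\partial_\Bc S)=w(F_\Bc(S))-w(S)$ with $F_\Bc(S)=\Sigma_\Bc\cup S\cup\Lambda(S)$.
The union of $F_\Bc(S)$ and $F_{\Bc'}(S')$ is $F_{\Bc'}(S\cup S')$, and their intersection contains $F_\Bc(S\cap S')$.

The next lemma uses the random coding argument of~\cite{ACLY}.

\begin{lem}
\label{lem:cut}
In a reliable network, every user $j$ satisfies $R(\Dc_j)\le\rho(\Bc_j\cup\Dc_j)-\rho(\Bc_j)$.
\end{lem}
\begin{IEEEproof}
Let $Y$ be the broadcast, let $\mathsf f$ be the collection of random functions, and put $g(\Bc)=H(Y|M_{\Bc^c},\mathsf f)$.
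Given $M_{\Bc^c}$ and $\mathsf f$, the values on a $\Bc$-cut determine $Y$.
Hence $g(\Bc)\le n\rho(\Bc)$.

Now fix the true message tuple, and count the tuples that agree with it outside $\Bc$ and give the same $Y$.
For such a tuple, the set $S$ of nodes whose values differ from the true ones avoids $O$.
For a given $S$ there are at most $2^{nr(S\cap\Sigma_\Bc)}$ candidates.
Each needs a collision at every node of $\Lambda(S)\setminus S$.
Exposing the functions level by level, it produces $S$ with probability at most $2^{-nr(\Lambda(S)\setminus S)+O(1)}$.
Moreover,
\[
r(S\cap\Sigma_\Bc)-r(\Lambda(S)\setminus S)=R(\Bc)-r(\partial_\Bc S),
\]
which is at most $R(\Bc)-\rho(\Bc)$ by (a).
Summing over $S$ and using Jensen's inequality,
\[
H(M_\Bc|Y,M_{\Bc^c},\mathsf f)\le n\big(R(\Bc)-\rho(\Bc)\big)+O(1).
\]
Therefore $g(\Bc)=n\rho(\Bc)+O(1)$.
The lemma follows from Fano's inequality, since $I(M_{\Dc_j};Y|M_{\Ac_j},\mathsf f)=g(\Bc_j\cup\Dc_j)-g(\Bc_j)$.
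\end{IEEEproof}

\section{Tightness and Gain of the WTP Bound, and Application to the Caching Problem}
\label{sec:main}

\subsection{Tightness of the Inner Bound}

The idea is to place a whole block code inside one auxiliary letter, and to switch it on with small probability.
This dilution device was used in~\cite{ZY} for the entropy region.
An implicit entropic description of network coding capacity appears in~\cite{YYZ}.

\begin{thm}[Converse]
\label{thm:cap}
For every index coding problem and every $\mathcal X$ we have $\Rw=\mathscr C$.
This remains true if $\Kc_j=\Dc_j$ for all $j$, only $X_{[1:N]}$ is non-constant, and $H(X)\le c$.
\end{thm}
\begin{IEEEproof}
Theorem~\ref{thm:wtp} gives one inclusion.
For the other, take an achievable $\mathbf R$ with positive entries.
Such tuples are dense in $\mathscr C$, by time sharing with uncoded transmission.
Let $Y$ be the codeword of a length-$n$ code for $\mathbf R$ with vanishing error.

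Fix $\delta\in(0,1/2)$.
Let $Q$ be independent of the messages and Bernoulli with parameter $p=(1-\delta)/n$.
Set $U_1=(M_1,Q)$ and $U_i=M_i$ for $i>1$.
Let $X_{[1:N]}$ equal $Y$ if $Q=1$, and an erasure symbol otherwise.
For large $n$,
\[
H(X)\le h_b(p)+(1-\delta)c\le c .
\]
Let $\emptyset\ne\Jc\subseteq\Dc_j$ and $\Tc=(\Ac_j\cup\Dc_j)\setminus\Jc$. Then
\begin{align*}
&I(U_\Jc;X|U_\Tc)\\
&\quad\ge H(X|M_\Tc,Q)-H(X|M_{\Tc\cup\Jc},Q)-h_b(p)\\
&\quad=p\,I(M_\Jc;Y|M_\Tc)-h_b(p).
\end{align*}
By Fano's inequality the last line tends to $(1-\delta)R(\Jc)$.
So $(1-2\delta)\mathbf R$ satisfies~\eqref{eq:wtp} for large $n$.
Let $\delta\to0$.
\end{IEEEproof}

\subsection{Outer Bound for Layered Composite Coding}

For a positive integer $t$, call a multiple unicast problem \emph{$t$-balanced} if, for all $\Ic,\Jc\subseteq[1:N]$ of size $t$, at least $t^2/4$ pairs $(i,j)\in\Ic\times\Jc$ have $i\in\Bc_j$.
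Intuitively, binning does poorly on such a problem for two reasons:
\begin{itemize}
\item an index that draws on few messages can serve only the users who want them;
\item an index that draws evenly on many messages is filled by interference at all but $t$ users.
\end{itemize}
The proof finds a cut on which every index is of one of these two kinds.

\begin{thm}[Sum-Rate Bound]
\label{thm:outer}
For a $t$-balanced multiple unicast problem, every $\mathbf R\in\mathscr R_L$ satisfies
\[
\sum_{j=1}^NR_j\le2t\cdot17^L\,c .
\]
\end{thm}
\begin{IEEEproof}
Fix a reliable $L$-layer network and put $w(z)=17^{\ell(z)}r(z)$.
A flow is an assignment of non-negative weights to paths.
Its load on a node is the total weight of the paths containing that node.

\emph{Step 1: choice of cuts.}
A \emph{cover} is a tuple $(C,Z_1,\dots,Z_N)$ of node sets such that $C\cup Z_i$ is an $\{i\}$-cut for every $i$.
Choose a cover that minimizes
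\[
\Psi=2t\,w(C)+\sum_iw(Z_i).
\]
Comparison with $(O,\emptyset,\dots,\emptyset)$ gives $\Psi\le2t\cdot17^Lc$.

Let $G'$ be the network with $C$ deleted, and let $\partial'$ be its boundary operator.
Then $Z_i$ is an $\{i\}$-cut of $G'$ of least $w$-weight.
Among the node sets $S$ of $G'$ that avoid $O$, let $S_i$ be an inclusion-minimal minimizer of $w(\partial'_{\{i\}}S)$.
By (a) and (b) we may take $Z_i=\partial'_{\{i\}}S_i$.

A \emph{feeding path} from $i$ to $x\in C$ starts in $\Sigma_i$, ends at $x$, has no other node in $C$, and avoids $Z_i$.
By (a), all its nodes except $x$ lie in $S_i$.

\emph{Step 2: an evenly spread flow.}
We claim that there is a flow on the feeding paths such that
\begin{enumerate}
\item[(i)] each $x\in C$ receives exactly $r(x)$;
\item[(ii)] each $x\in C$ receives at most $r(x)/t$ from any one message;
\item[(iii)] each $z\notin C$ has load at most $r(z)/8$.
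\end{enumerate}
Since path weights can be decreased, it suffices to have ``at least'' in (i).
Suppose that no such flow exists.
By Farkas' lemma there are $y_x,p_z,q_{x,i}\ge0$ such that
\begin{equation}
y_x\le q_{x,i}+\sum_{z\in\pi\setminus\{x\}}p_z
\label{eq:dual1}
\end{equation}
for every feeding path $\pi$ from $i$ to $x$, and
\begin{equation}
\sum_{x\in C}r(x)y_x>\frac18\sum_{z\notin C}r(z)p_z+\frac1t\sum_{x\in C}\sum_ir(x)q_{x,i}.
\label{eq:dual2}
\end{equation}
For $\tau>0$ define
\begin{align*}
C_\tau&=\{x\in C:y_x>17^{\ell(x)}\tau\},\\
P_\tau&=\{z\notin C:p_z>8\cdot17^{\ell(z)}\tau\},\\
Q_{i,\tau}&=\{x\in C:2q_{x,i}>17^{\ell(x)}\tau\}.
\end{align*}
Suppose that a feeding path from $i$ to $x$ avoids $P_\tau\cup Q_{i,\tau}$.
Its nodes have distinct levels, so~\eqref{eq:dual1} gives
\[
y_x\le\tau\Big(\tfrac12\,17^{\ell(x)}+8\sum_{0\le k<\ell(x)}17^k\Big)<17^{\ell(x)}\tau ,
\]
and hence $x\notin C_\tau$.
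Every path from $\Sigma_i$ to $O$ that avoids $Z_i$ begins with a feeding path.
It follows that $(C\setminus C_\tau)\cup P_\tau$ and the sets $Z_i\cup Q_{i,\tau}$ form a cover.
By minimality of $\Psi$,
\[
2t\,w(C_\tau)\le2t\,w(P_\tau)+\sum_iw(Q_{i,\tau}).
\]
Integrating over $\tau\in(0,\infty)$ and dividing by $2t$ contradicts~\eqref{eq:dual2}.
This proves the claim.

\emph{Step 3: use of balance.}
Let $\mu_x(i)$ be the fraction of the flow into $x\in C$ that comes from message $i$.
By (ii), $\mu_x(i)\le1/t$, so $\mu_x$ is a mixture of uniform distributions on sets of size $t$.
By balance, the average of $\mu_x(\Bc_j)$ over any $t$ users is at least $1/4$.
So fewer than $t$ users have $\mu_x(\Bc_j)<1/4$.
Let $a_j$ be the total rate of the nodes $x\in C$ with $\mu_x(\Bc_j)<1/4$. Then
\begin{equation}
\sum_ja_j\le t\,r(C).
\label{eq:aj}
\end{equation}

\emph{Step 4: filling a cut with interference.}
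Fix $j$ and write $\Bc=\Bc_j$.
Let $S$ minimize $w(\partial'_\Bc S)$ among the node sets of $G'$ that avoid $O$, and put $W=\partial'_\Bc S$.
For $i\in\Bc$, fact (c) in $G'$ shows that $S_i\cap S$ is also a minimizer for $\{i\}$.
Hence $S_i\subseteq S$, and the feeding paths from $\Bc$ avoid $W$.

Apply the max-flow min-cut theorem in $G'$ with node capacities $w$.
It gives a flow from $\Sigma_\Bc$ that saturates $W$, and whose paths each meet $W$ exactly once.
Stop each path at its node $x\in W$ and multiply its weight by $17^{-\ell(x)}$.
Now each $x\in W$ receives $r(x)$, and each other node $z$ of $G'$ has load at most $17^{-\ell(z)-1}w(z)=r(z)/17$.

Next, for each $x\in C$ with $\mu_x(\Bc)\ge1/4$, add the paths of Step~2 from $\Bc$ to $x$, with weights multiplied by $1/\mu_x(\Bc)\le4$.
They deliver $r(x)$ to $x$ and avoid $W$.
Together they add load at most $r(z)/2$ to each $z\notin C$.
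With $T=C\cup W$, we have obtained a flow from $\Sigma_\Bc$ to $T$ of value $r(T)-a_j$ in which each node $z$ has load at most $r(z)$.

\emph{Step 5: the rate of user $j$.}
The set $T\cup Z_j$ is a $(\Bc\cup\{j\})$-cut of the whole network.
Let $S'$ be the set that (b) gives for this cut.
Let $S''$ avoid $O$ and satisfy $r(\partial_\Bc S'')=\rho(\Bc)$.
The paths of Step~4 end outside $S'$, so they all meet $\partial_\Bc(S''\cap S')$.
That set therefore has rate at least $r(T)-a_j$.
Fact (c) now gives
\[
r(T)-a_j+\rho(\Bc\cup\{j\})\le\rho(\Bc)+r(T)+r(Z_j).
\]
By Lemma~\ref{lem:cut}, $R_j\le a_j+r(Z_j)$.
Summing over $j$ and using~\eqref{eq:aj} and $r\le w$, we get $\sum_jR_j\le\Psi$.
\end{IEEEproof}

\subsection{Exact Order of the Gain}

\begin{thm}[Largest Gain]
\label{thm:main}
Let $N,L\ge2$.
Let $\Gamma^*_L(N)$ be the largest $\Gamma_L$ over multiple unicast problems with $N$ messages and symmetric side information. Then
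\[
\frac{N}{17^{L+4}\lceil\log N\rceil^2}\le\Gamma^*_L(N)\le\frac{27N}{\ln^2N}+\sqrt N .
\]
The same bounds hold if $\mathscr R_L$ is replaced by any closed subset of it that contains the composite coding region.
\end{thm}
\begin{IEEEproof}
\emph{Lower bound.}
We sample an orthogonality graph over $\mathbb F_2$.
Related constructions are known in Ramsey theory~\cite{CPR,CF}.
Let $s=64\lceil\log N\rceil$, and on $\mathbb F_2^{2s}$ define
\[
\omega(u,v)=\sum_{a=1}^s(u_av_{s+a}+u_{s+a}v_a).
\]
This form is symmetric and non-degenerate, and $\omega(v,v)=0$.
Draw $v_1,\dots,v_N$ independently and uniformly, and set
\[
\Ac_j=\{i\ne j:\omega(v_i,v_j)=0\}.
\]
The side information is symmetric, and $i\in\Bc_j$ if and only if $\omega(v_i,v_j)=1$.

Given one bit $U_i$ of each message, send the $2s+1$ bits
\[
X=\Big(\sum_iU_i,\ \sum_iU_iv_i\Big).
\]
User $j$ computes
\[
\sum_iU_i+\omega\Big(\sum_iU_iv_i,v_j\Big)=U_j+\sum_{i\in\Ac_j}U_i
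\]
and recovers $U_j$.
So the symmetric rate $c/(2s+1)$ lies in $\mathscr C=\Rw$.
For $|\mathcal X|=2^{2s+1}$, this is Theorem~\ref{thm:wtp} with binary auxiliaries.

We show that some choice of the $v_i$ is $4s$-balanced.
Fix disjoint sets $\Ic,\Jc$ of size $s$.
If $(v_j:j\in\Jc)$ has rank below $7s/8$, then some $s/8$ of these vectors each lie in the span of their predecessors.
This has probability at most $2^{s-s^2/8}$.
Otherwise, condition on these vectors and select $7s/8$ independent ones.
Their $\omega$-products with $(v_i:i\in\Ic)$ are $7s^2/8$ independent fair bits.
By Hoeffding's inequality, fewer than $s^2/3$ of them equal $1$ with probability at most $e^{-25s^2/1008}\le2^{-s^2/30}$.

There are at most $N^{2s}\le2^{s^2/32}$ pairs $(\Ic,\Jc)$, and
\[
2^{s-3s^2/32}+2^{-s^2/480}<1\quad\text{for }s\ge64 .
\]
So we can fix the $v_i$ such that, for all disjoint $\Ic,\Jc$ of size $s$, at least $s^2/3$ pairs $(i,j)\in\Ic\times\Jc$ have $i\in\Bc_j$.

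Now let $\Ic,\Jc$ be any sets of size $4s$.
Draw a uniform $s$-subset $\Ic'$ of $\Ic$, and then a uniform $s$-subset $\Jc'$ of $\Jc\setminus\Ic'$.
A given pair lies in $\Ic'\times\Jc'$ with probability at most $\frac14\cdot\frac13$.
Hence $\Ic\times\Jc$ contains at least $4s^2$ pairs with $i\in\Bc_j$, and the problem is $4s$-balanced.
Comparing sum rates by Theorem~\ref{thm:outer},
\[
\Gamma_L\ge\frac{N}{8s(2s+1)17^L}\ge\frac{N}{17^{L+1}s^2}.
\]
The lower bound follows from $64^2\le17^3$.

\emph{Upper bound.}
We give a weighted form of the argument of Erd\H{o}s~\cite{Erdos}.
The quantity being bounded is the imperfection ratio of~\cite{GM}.
Join $i$ and $j$ when $i\in\Ac_j$, and take $\mathbf R\in\mathscr C$.
The acyclic outer bound~\cite[Corollary 1]{ABKSW} gives $R(\Ic)\le c$ for each independent set $\Ic$.
For $\tau\in(0,1)$, the independent subsets of $V_\tau=\{j:R_j>c\tau\}$ thus have size below $1/\tau$.

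By the Erd\H{o}s--Szekeres bound~\cite{ES}, a graph with independence number $a$ and clique number $q$ has at most $\binom{a+q}{a}$ vertices.
This is at most $p^{-a}(1-p)^{-q}$ for every $p\in(0,1)$.
Put $h=\frac14\ln N$ and $p=e^{-h\tau}$.
Then each subset of $V_\tau$ with at least $\sqrt N=e^{2h}$ vertices contains a clique whose size $q$ satisfies
\[
1/q\le-\ln(1-e^{-h\tau})/h .
\]
Fix a partition of $V_\tau$ into the least number $\chi(\tau)$ of cliques, depending only on the set $V_\tau$.
Removing cliques greedily shows that $\chi(\tau)\le\sqrt N-N\ln(1-e^{-h\tau})/h$.
Since $\int_0^\infty-\ln(1-e^{-x})\,dx=\pi^2/6$,
\[
\int_0^1\chi(\tau)\,d\tau\le\sqrt N+\frac{27N}{\ln^2N}=:\gamma .
\]
For each clique $\Pc$, let $S_\Pc$ be $c/\gamma$ times the measure of the set of $\tau$ whose partition uses $\Pc$.
Then $\sum_\Pc S_\Pc\le c$ and $\sum_{\Pc\ni j}S_\Pc=R_j/\gamma$.
User $j$ knows all other messages in each clique that contains $j$.
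So $\mathbf R/\gamma$ lies in the closure of the composite coding region, with each user decoding only its own message.

The lower bound was proved against all of $\mathscr R_L$, and the upper bound uses only composite coding.
This gives the last assertion.
\end{IEEEproof}

\subsection{Any Number of Layers}

The constant in Theorem~\ref{thm:main} decays with $L$.
For multicast problems we remove this dependence at the cost of one logarithm.
The next lemma combines isotropic rescaling and reweighting~\cite{Forster,CLMMPS} with sampling under bounded independence, as used for graph sparsification in~\cite{DMVZ}.
For subspaces $V_i$ we write $V_\Bc=\sum_{i\in\Bc}V_i$.

\begin{lem}
\label{lem:real}
Let $s\ge1$ be an integer with $2^s\ge N$.
Let $\Bc\subseteq[1:N]$ be a random set whose indicators are $2s$-wise independent fair bits.
For any subspaces $V_1,\dots,V_N$ of $\mathbb R^m$,
\[
\E\sum_i\big[\dim(V_\Bc+V_i)-\dim V_\Bc\big]\le(4s+1)m .
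\]
\end{lem}
\begin{IEEEproof}
Put $\eta=1/(4s)$.
Among the subspaces $T$ that minimize $\dim T-\eta\sum_i\dim(V_i\cap T)$, choose one of least dimension $d$.
Let $W_i=V_i\cap T$.
Comparison with $\mathbb R^m$ gives $\sum_i(\dim V_i-\dim W_i)\le4sm$.
The $i$th summand in the lemma is at most
\[
(\dim V_i-\dim W_i)+(d-\dim W_\Bc).
\]
So it suffices to show that $\E[d-\dim W_\Bc]\le m/N$.
Assume $d>0$ and identify $T$ with $\mathbb R^d$.
Every proper subspace $T'$ of $T$ satisfies
\begin{equation}
\eta\sum_i\big[\dim W_i-\dim(W_i\cap T')\big]>d-\dim T'.
\label{eq:stable}
\end{equation}

\emph{Rescaling.}
Let the columns of $G_i$ be a basis of $W_i$. We claim that
\[
\Phi(Y)=\eta\sum_i\ln\det(I+G_i^{\top}YG_i)-\ln\det Y
\]
attains its infimum over positive definite $Y$.
Take a minimizing sequence and write its terms as $Y=E^{\top}\mathrm{diag}(y_1,\dots,y_d)E$, with $y_1\ge\dots\ge y_d$ and $E$ orthogonal.
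Pass to a subsequence on which $E\to E_*$.
Let $J_i$ index the rows of $E_*G_i$ that are outside the span of the earlier rows.
Applying~\eqref{eq:stable} to the common kernel of the first $a$ rows of $E_*$ gives
\[
\delta_a:=\eta\sum_i\big|J_i\cap[1:a]\big|-a>0,\qquad a\in[1:d].
\]
Expansion in principal minors gives
\[
\det(I+G_i^{\top}YG_i)=\sum_{J\subseteq[1:d]}g_{i,J}\prod_{a\in J}y_a ,
\]
where $g_{i,J}\ge0$ is the Gram determinant of the rows $J$ of $EG_i$.
For $J\subseteq J_i$ it has a positive limit.
Keep only the term $J=\{a\in J_i:y_a>1\}$.
With $b_a=\max(\ln y_a,0)$ and $b_{d+1}=0$, summation by parts yields
\[
\Phi(Y)\ge\sum_a\big[\delta_a(b_a-b_{a+1})+\max(-\ln y_a,0)\big]-O(1).
\]
So the eigenvalues stay in a compact subset of $(0,\infty)$, and the claim follows.

At a minimizer $Y$, put
\[
P_i=\eta\,Y^{1/2}G_i(I+G_i^{\top}YG_i)^{-1}G_i^{\top}Y^{1/2}.
\]
Stationarity gives $\sum_iP_i=I$.
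Also $0\preceq P_i\preceq\eta I$, and $P_i$ has range $Y^{1/2}W_i$.

\emph{Sampling.}
Let $\varepsilon_i=-1$ for $i\in\Bc$ and $\varepsilon_i=1$ otherwise.
The symmetric matrix $A=\sum_i\varepsilon_iP_i=I-2\sum_{i\in\Bc}P_i$ has eigenvalue $1$ with multiplicity $d-\dim W_\Bc$.
This multiplicity is at most $\tr A^{2s}$.
The mean of $\tr A^{2s}$ is the same as for fully independent signs.
For those, the matrix Khintchine inequality~\cite{MJCFT} states that
\[
\E\tr A^{2s}\le(2s-1)^s\tr\Big[\Big(\sum_iP_i^2\Big)^s\Big].
\]
Since $\sum_iP_i^2\preceq\eta I$, the right side is at most $2^{-s}d\le m/N$.
\end{IEEEproof}

\begin{thm}[Gain Uniform in the Number of Layers]
\label{thm:deep}
Let $N\ge2$ and $s=\lceil\log(N+1)\rceil$.
There is an explicit index coding problem with $N$ messages and $N2^{s^2-1}$ users, each wanting one message, for which $\Gamma_\infty\ge N/(10s^3)$.
\end{thm}
\begin{IEEEproof}
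Take distinct non-zero $\alpha_1,\dots,\alpha_N\in\mathbb F_{2^s}$.
Regard $v_i=(\alpha_i,\alpha_i^3,\dots,\alpha_i^{2s-1})$ as a vector in $\mathbb F_2^{s^2}$.
By the BCH bound, any $2s$ or fewer of these vectors are linearly independent.
For uniform $u$, the bits $\langle u,v_i\rangle$ are therefore $2s$-wise independent and fair~\cite{ABI}.
Let $\Bc_u=\{i:\langle u,v_i\rangle=0\}$.
For each $u$ and each $i\notin\Bc_u$, create a user who wants $M_i$ and knows all messages outside $\Bc_u\cup\{i\}$.

From $X=\sum_kU_kv_k$, this user computes $\langle u,X\rangle=\sum_{k\notin\Bc_u}U_k$ and recovers the bit $U_i$.
So the symmetric rate $c/s^2$ lies in $\Rw$.

We claim that in every binning network, for uniform $u$,
\begin{equation}
\E\sum_i\big[\rho(\Bc_u\cup\{i\})-\rho(\Bc_u)\big]\le(4s+1)\,r(O).
\label{eq:deep}
\end{equation}
Both sides are continuous and homogeneous in the node rates, so we may take these to be integers.
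Let node $z$ carry a vector in $\mathbb R^{r(z)}$, which for $\ell(z)>0$ is a linear function of its parents.
Let $V_i\subseteq\mathbb R^{r(O)}$ be the space of outputs obtained when only message $i$ is non-zero.
The map from $\Sigma_\Bc$ to $O$ factors through any $\Bc$-cut, so $\dim V_\Bc\le\rho(\Bc)$.
Routing along an integral maximum flow gives equality.
Hence some minor of order $\rho(\Bc)$ is a non-zero polynomial in the coefficients.
As in~\cite{KM}, generic coefficients give $\dim V_\Bc=\rho(\Bc)$ for all $\Bc$ at once.
Lemma~\ref{lem:real} then proves~\eqref{eq:deep}.

If the network is reliable, Lemma~\ref{lem:cut} shows that the $i$th summand in~\eqref{eq:deep} is at least $R_i$ whenever $i\notin\Bc_u$.
This event has probability $1/2$.
So $\sum_iR_i\le2(4s+1)c\le10sc$ on $\mathscr R_\infty$, whereas $\Rw$ contains a tuple of sum rate $Nc/s^2$.
\end{IEEEproof}

\subsection{Application to the Caching Problem}

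In caching with uncoded placement~\cite{MAN}, each of $K$ users stores some bits of a library of equal-size files, and later requests one file.
Group the bits of each file by the set of users that store them, and keep the relative sizes $\mathbf x$ of these sub-files fixed as the files grow.
For given requests, delivery is an index coding problem whose messages are the sub-files~\cite{WTP}.
With $c=1$, the load, in files, given by a rate region $\mathscr R$ is $\inf\{\lambda>0:\mathbf x/\lambda\in\mathscr R\}$.

\begin{cor}
For every uncoded placement and every request vector, $\Rw$ gives the optimal delivery load.
For every $K\ge2$ there are a placement of $K$ files and a request vector for which this load is at most $128\lceil\log K\rceil+1$, while for every $L$ the load of $\mathscr R_L$ is at least $K/(512\cdot17^L\lceil\log K\rceil)$.
\end{cor}
\begin{IEEEproof}
The first statement is Theorem~\ref{thm:cap}.
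For the second, take the balanced problem in the proof of Theorem~\ref{thm:main} with $N=K$.
Let user $j$ store the files indexed by $\Ac_j$ and request file $j$.
The code given there has load $2s+1$, and Theorem~\ref{thm:outer} applies with $t=4s$.
\end{IEEEproof}

The second statement concerns one placement and one request vector.
It makes no claim about the worst-case load under an optimized placement.

\section{Conclusion}
\label{sec:conc}

The WTP inner bound is tight after closure.
For symmetric side information, its largest gain over any fixed number $L\ge2$ of binning layers is $\Theta(N/\log^2N)$.
The constants were not optimized, and the lower bound is informative only for large $N$.
We have not determined the exact order for asymmetric side information, for multicast demands, or for an unbounded number of layers.

\end{document}
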